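\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\MC}{MC}

\title{The Price of Low Rank in Collaborative Filtering:\\
Optimal Hardness of Trace Norm Regularization\\ under a Rank Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collaborative filtering with a trace norm penalty is a convex problem. It is usually solved over matrices of bounded rank, in the hope that a rank slightly above that of an optimal solution is enough. We show that in the worst case almost full rank is needed. For every $\eps>0$, given ratings on an $n\times n$ matrix for which the penalized least squares objective has a minimizer of rank two, it is NP-hard to find a matrix of rank at most $n^{1-\eps}$ whose objective is within a factor $1+n^{-\eps}$ of the minimum. We also determine the best trade-off between rank and accuracy that is achievable in polynomial time, up to factors $n^{\eps}$. The same gap of $2$ versus $n^{1-\eps}$ holds for positive semidefinite matrix completion and for graph realization, where only constant gaps were known. Finally, it is NP-hard to find an optimal solution of rank $n^{1/2-\eps}$ to the semidefinite relaxation of Max-Cut, even when one of rank one exists, so that the exponent in the Barvinok--Pataki bound is optimal for efficient algorithms. All reductions are deterministic, and none uses the PCP theorem.
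\end{abstract}

\section{Introduction}

In collaborative filtering (CF) one observes some entries of a matrix of ratings, with one row per user and one column per object, and wants to predict the others. Two regularizers are standard. The first bounds the rank of the predicted matrix \citep{SJ03}. It describes each user and each object by a few factors, but the resulting problem is not convex. The second penalizes the trace norm \citep{SRJ05}. It gives a convex problem, but no direct control on the number of factors.

In practice the two are combined: the trace norm objective is minimized over products $UV^\top$ in which $U$ and $V$ have few columns \citep{RS05}. \citet{ABEV09} placed this combination in a general theory of spectral regularization for operators. They proved that a rank-deficient local minimum of the factorized problem is a global minimum, and suggested that one column more than the rank of the optimum should suffice. They also noted that they could not bound the final number of columns, and they closed by asking how norm and rank regularization interact.

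The computational side of this question is the following. Suppose that the convex problem has a minimizer of small rank. How many factors does an efficient algorithm need in order to do almost as well? Without using the promise, one can reach accuracy $\delta$ with a rank proportional to $1/\delta$, and the exact optimum with rank about $\sqrt{2N}$, where $N$ is the number of ratings. The known hardness results only separate constant ranks. They leave open, for example, that a logarithmic number of factors always suffices when there is an optimum of rank two.

Our main result is that the promise is of essentially no use. Even if the convex problem has a well-conditioned minimizer of rank two with bounded entries, and a constant fraction of the ratings is observed, it is NP-hard to come within a factor $1+n^{-\eps}$ of the optimum with $n^{1-\eps}$ factors. For every smaller polynomial budget of factors, the accuracy available without the promise cannot be improved by a factor $n^{\eps}$. These statements apply to all polynomial-time algorithms, and not only to local search.

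We also show that the same phenomenon occurs in other rank-constrained semidefinite problems. We obtain optimal exponents for positive semidefinite completion, for graph realization and for the relaxation of Max-Cut.

The proofs rest on one idea. Revealed inner products can force the existence of orthogonal maps on the space of factors, one for each variable of a Boolean formula. If the formula is unsatisfiable, products of these maps must spread any vector over many dimensions. An explicit list of products does this with almost no waste, so that the dimension is nearly as large as the length of the list.

The paper is organized as follows. Section~\ref{sec:setting} defines the problem and recalls what can be achieved in polynomial time. Section~\ref{sec:related} reviews related problems and earlier work. Section~\ref{sec:theorems} states the hardness theorems, and Section~\ref{sec:reductions} describes the reductions. The longer proofs are in the appendices.

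\section{Learning with trace norm and rank penalties}\label{sec:setting}

We write $\|\cdot\|_*$ for the trace norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. All matrices are real, and $[n]=\{1,\dots,n\}$.

\subsection{The CF formulation}

Given ratings $t_{ab}$ for $(a,b)\in\Omega\subseteq[n]^2$ and a parameter $\lambda>0$, let
\begin{equation}\label{eq:J}
J(M)=\sum_{(a,b)\in\Omega}(M_{ab}-t_{ab})^2+\lambda\|M\|_* .
\end{equation}
We study the problem
\begin{equation}\label{eq:problem}
\min\{J(M)\;:\;M\in\RR^{n\times n},\ \rank(M)\le r\}.
\end{equation}
Up to normalization of the loss, this is the Trace+Rank problem of \citet{ABEV09} with the square loss and Dirac kernels. A lower bound for it therefore applies to their whole framework. It is also equivalent to fitting $UV^\top$, with $U,V\in\RR^{n\times r}$, under the penalty $\frac\lambda2(\|U\|_F^2+\|V\|_F^2)$.

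\subsection{What convexity provides}

The following bound is Maurey's sampling argument. Greedy methods reach the same rate \citep{JS10,SGS11}.

\begin{proposition}\label{prop:maurey}
For every $M$ and every $r\ge1$ there is a matrix $M'$ of rank at most $r$ with $J(M')\le J(M)+\|M\|_*^2/r$.
\end{proposition}

\begin{proof}
Let $M=\sum_i\sigma_iu_iv_i^\top\neq0$ be a singular value decomposition. Let $M'$ be the average of $r$ independent matrices, each equal to $\|M\|_*u_iv_i^\top$ with probability $\sigma_i/\|M\|_*$. Then $\|M'\|_*\le\|M\|_*$, $\EE M'=M$ and $\EE\|M'-M\|_F^2\le\|M\|_*^2/r$. The bound follows for $\EE J(M')$.
\end{proof}

The method of conditional expectations makes this construction deterministic. If $J$ has a minimizer of trace norm $O(n)$, we can thus solve the convex problem and round its solution, obtaining in polynomial time a matrix of rank at most $r$ with
\begin{equation}\label{eq:upper}
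J(M')\le\min J+O(n^2/r).
\end{equation}
The rank of the minimizer plays no role in this bound.

\section{Examples and related approaches}\label{sec:related}

Problem \eqref{eq:problem} asks for a low-rank solution of a semidefinite program. We review three settings in which this task has been studied.

\subsection{Low-rank decompositions}

A semidefinite program with $N$ equality constraints that attains its optimum has an optimal solution of rank at most $\sqrt{2N}$ \citep{Bar95,Pat98}. This fact motivates the factorized approach of \citet{BM05}. The model case is the relaxation of Max-Cut \citep{GW95}. For a symmetric matrix $\Gamma$ of nonnegative weights on $n$ vertices, let
\begin{equation}\label{eq:mc}
\MC_r(\Gamma)=\max\Big\{\tfrac14\sum_{a,b}\Gamma_{ab}\big(1-\langle u_a,u_b\rangle\big)\;:\;u_a\in\RR^r,\ \|u_a\|=1\Big\}.
\end{equation}
Here $\MC_1$ is the maximum cut, $\MC_n$ is its relaxation, and $\MC_r=\MC_n$ for $r\ge\sqrt{2n}$.

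Above this rank, second-order critical points are globally optimal for generic costs \citep{BVB20}. At any rank $r$ they are within a factor $1-O(1/r)$ of $\MC_n$ \citep{MMMO17}. \citet{WW20} showed that below about $\sqrt{2n}$ they can be suboptimal, even when the solution has rank one. That result concerns the landscape of one method and does not exclude other algorithms. On the complexity side, deciding whether the relaxation is exact is NP-hard \citep{LP95}, and hardness of approximation for related problems of fixed rank was studied by \citet{BOV10}.

\subsection{Positive semidefinite completion}

Finding a positive semidefinite (PSD) completion of rank $d$ is NP-hard for every $d\ge2$ \citep{Pee96,ELV13}, as is realizing a graph with given edge lengths in a fixed dimension \citep{Sax79}. \citet{HMRW14} asked what happens when both the rank and the fit are relaxed. They proved NP-hardness when the rank may grow by a factor smaller than two. They also related arbitrary constant gaps, for completions with bounded entries, to the hardness of graph coloring.

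The closest results to ours are those of \citet{CH23,CH25}. For every sufficiently large constant $d$, they prove that it is NP-hard to distinguish rank $d$ from rank $2^{(1-o(1))d/2}$. They also separate rank $d$ from rank $\Omega(d/(\delta^2\log(1/\delta)))$ when an entrywise error $\delta\in[2^{-O(d)},1/7]$ is allowed. All these thresholds are constants, independent of the size of the matrix.

\subsection{Other observation models}

When the entries are sampled at random and the matrix is incoherent, the trace norm recovers the low-rank matrix exactly \citep{CR09}. Our planted solutions are incoherent, but the observed set is not random.

For general linear constraints over finite fields of characteristic two, \citet{GRT26} separate rank one from rank $n^{c/\log\log n}$, assuming that NP has no subexponential algorithms. Polynomial gaps have recently been obtained for lattice and coding problems; see \citet{HS26} and the references there. Those proofs use exact algebraic identities between moments. Our argument is spectral, and this is why it tolerates errors.

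\section{Hardness theorems}\label{sec:theorems}

We first state a theorem about completions that are close to being PSD, and then deduce the result for \eqref{eq:problem}. Throughout, $\eps$ and $\beta$ are fixed rational numbers.

A \emph{formula} has variables $z_1,\dots,z_m\in\{\pm1\}$ and a list of clauses. A clause is a triple $(i,j,k)$ of distinct indices, and it requires that
\begin{equation}\label{eq:clause}
z_i+z_j+z_k=1,
\end{equation}
that is, that exactly one of the three variables equals $-1$. Deciding whether a formula is satisfiable is NP-complete \citep{Sch78}.

\subsection{The case of positive semidefinite completion}

Let $A$ be a symmetric partial matrix whose set $\Omega$ of revealed positions contains the diagonal. For any square matrix $M$ of the same size, symmetric or not, define
\begin{equation}\label{eq:E}
\Ecal_A(M)=\sum_{(a,b)\in\Omega}(M_{ab}-A_{ab})^2+2\big(\|M\|_*-\tr M\big).
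\end{equation}
The second term is nonnegative, and it vanishes exactly when $M$ is symmetric PSD. The following theorem is proved in Section~\ref{sec:matrix} and Appendix~\ref{app:psd}.

\begin{theorem}\label{th:psd}
For every $\eps\in(0,1)$ there is a deterministic polynomial-time algorithm that maps a formula to a symmetric partial $n\times n$ matrix $A$. The diagonal and at least $n^2/85$ entries are revealed, all with values in $\{0,\pm1,\pm2,4\}$, and the following hold.
\begin{enumerate}
\item[(i)] If the formula is satisfiable, then $A$ has a PSD completion of rank two, with integer entries in $[-4,4]$ and both nonzero eigenvalues in $[n/13,4n]$.
\item[(ii)] Otherwise, every matrix $M$ of rank at most $n^{1-\eps}$ satisfies $\Ecal_A(M)>n^{1-\eps}$.
\end{enumerate}
\end{theorem}

Both ends of the gap are optimal. No matrix has rank above $n$. A PSD completion of rank one, when it exists, is found by propagating signs along the revealed entries.

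\begin{corollary}\label{cor:realization}
For every $\eps>0$, given a graph on $n$ vertices with squared edge lengths in $\{0,\dots,10\}$, it is NP-hard to distinguish whether it has a realization in the plane or has no realization in dimension at most $n^{1-\eps}$.
\end{corollary}

\begin{proof}
Take one vertex for each index of $A$ and one for the origin. Join the origin to $a$ with squared length $A_{aa}$. Join $a$ to $b$ with squared length $A_{aa}+A_{bb}-2A_{ab}$ whenever $(a,b)\in\Omega$. For the entries listed in Section~\ref{sec:matrix} these numbers lie in $\{0,\dots,10\}$. Realizations in $\RR^r$ correspond to PSD completions of rank at most $r$. Apply Theorem~\ref{th:psd} with a smaller $\eps$ to absorb the extra vertex.
\end{proof}

\subsection{The trade-off between rank and accuracy}

We now turn to the CF objective \eqref{eq:J}.

\begin{theorem}\label{th:main}
Let $0<\beta<1$ and $\eps>0$. Consider instances consisting of at least $n^2/85$ integer ratings in $[-2,5]$, an integer $\lambda$, and a number $J_0\le\min J$ with $0<J_0\le9n^{2-\beta}$. It is NP-hard to distinguish between the following two cases.
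\begin{enumerate}
\item[(i)] The minimum of $J$ over all matrices equals $J_0$. It is attained at a matrix of rank two with entries in $[-4,4]$ and both nonzero singular values in $[n/13,4n]$.
\item[(ii)] Every matrix $M$ of rank at most $n^\beta$ satisfies $J(M)>J_0+n^{2-\beta-\eps}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A$, of size $n_0$, be given by Theorem~\ref{th:psd} with a parameter $\eps'\le1-\beta$. Use the revealed entries of $A+I$ as ratings, take $\lambda=2$, and call the objective $J'$. Expanding the diagonal terms of the loss gives
\begin{equation}\label{eq:identity}
J'(M)=2\tr A+n_0+\Ecal_A(M).
\end{equation}

Now replace each user and each object by $\nu=\lfloor n_0^{(1-\eps')/\beta-1}\rfloor$ copies, so that each rating becomes a constant $\nu\times\nu$ block. Set
\[
n=\nu n_0,\qquad \lambda=2\nu,\qquad J_0=\nu^2(2\tr A+n_0).
\]
Then $n^\beta\le n_0^{1-\eps'}\le(2n)^\beta$ and $J_0\le9n^2/n_0\le9n^{2-\beta}$.

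For an $n\times n$ matrix $M$, let $\bar M$ be its $n_0\times n_0$ matrix of block averages. We have $\rank(\bar M)\le\rank(M)$ and $\|\bar M\|_*\le\|M\|_*/\nu$. Convexity of the loss then gives
\[
J(M)\ge\nu^2J'(\bar M)=J_0+\nu^2\Ecal_A(\bar M),
\]
with equality when $M$ is constant on blocks. Copying multiplies singular values by $\nu$, so a satisfiable formula gives case (i). If the formula is unsatisfiable and $\rank(M)\le n^\beta$, then
\[
J(M)-J_0>\nu^2n_0^{1-\eps'}=n^2n_0^{-1-\eps'}\ge n^2(2n)^{-\beta(1+\eps')/(1-\eps')}.
\]
The right side exceeds $n^{2-\beta-\eps}$ for small $\eps'$ and large $n$.
\end{proof}

In case (i), the bound \eqref{eq:upper} gives error $O(n^{2-\beta})$ at rank $n^\beta$ in polynomial time. Unless $\mathrm P=\mathrm{NP}$, this exponent is optimal for every $\beta\in(0,1)$. The relative gap in the theorem is at least $n^{-\eps}/9$. Taking $\beta$ close to one and decreasing $\eps$, we obtain the following.

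\begin{corollary}\label{cor:search}
Let $\eps>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, whenever $J$ has a minimizer of rank two, a matrix $M$ with
\[
\rank(M)\le n^{1-\eps}\qquad\text{and}\qquad J(M)\le(1+n^{-\eps})\min J .
\]
\end{corollary}

In particular, a polynomial-time method that adds columns to a factorization until it is nearly optimal must sometimes add almost $n$ of them. The minimizer of rank two is not promised to be the only near-minimizer. Some such freedom is unavoidable: if all near-minimizers were close to it, one could solve the convex problem and truncate.

The same copying argument, applied to $A$ itself, gives the trade-off for PSD completion. When an exact completion of rank two exists, it is NP-hard to find a PSD matrix of rank at most $n^\beta$ with root mean square error at most $n^{-\beta/2-\eps}$ on the revealed entries. On these instances the sampling in Proposition~\ref{prop:maurey} achieves $O(n^{-\beta/2})$.

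\subsection{Diagonal constraints}

When only the diagonal is constrained, the promise can be lowered to rank one, and the threshold moves to the Barvinok--Pataki bound. The proof is in Appendix~\ref{app:cut}.

\begin{theorem}\label{th:cut}
Let $\eps\in(0,1/2)$. Given nonnegative integer weights $\Gamma$ on $n$ vertices and a number $\omega>0$, it is NP-hard to distinguish between
\[
\MC_1(\Gamma)=\MC_n(\Gamma)=\omega
\qquad\text{and}\qquad
\MC_r(\Gamma)\le(1-n^{-1/2-\eps})\,\omega\ \text{ for all }r\le n^{1/2-\eps}.
\]
\end{theorem}

Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds optimal solutions of rank $N^{1/2-\eps}$ to all semidefinite programs with $N$ constraints that have an optimal solution of rank one. The relative error in the theorem also matches the guarantee $O(1/r)$, up to a factor $n^{2\eps}$.

\section{Reductions}\label{sec:reductions}

We first build an intermediate problem, in which orthogonal maps are given explicitly, and then express it through revealed entries. By adding unused variables, we assume that the formula has at most $m$ clauses, that $m+1$ is a power of four, and that $m\ge15$ is large in terms of $\eps$. We set $z_0=1$. From now on $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

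\subsection{A spectral gap for unsatisfiable formulas}

Let $Z_1,\dots,Z_m$ be orthogonal $r\times r$ matrices, and let $Z_0=I$. Let $\Rcal$ be the following list of at most $m^2$ matrices:
\[
Z_i^2-I\ \ (i\in[m]),\qquad Z_iZ_j-Z_jZ_i\ \ (i<j),\qquad Z_i+Z_j+Z_k-I\ \ \text{for each clause}.
\]
They all vanish if $Z_i=z_iI$ for a satisfying assignment $z$. In general, let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $\sum_{R\in\Rcal}R^\top R$ with eigenvalue at most $m^{-6}$. By definition, for all $R\in\Rcal$ and $x\in\RR^r$,
\begin{equation}\label{eq:Pi}
\|R\Pi\|\le m^{-3},\qquad \|(I-\Pi)x\|^2\le m^6\sum_{R\in\Rcal}\|Rx\|^2 .
\end{equation}
Put $T_c=Z_c\Pi$ for $c=0,\dots,m$.

\begin{proposition}\label{prop:gap}
If the formula is unsatisfiable, then for every $r\times r$ matrix $X$,
\[
\Big\|\frac1{m+1}\sum_{c=0}^mT_cXT_c^\top\Big\|_F\le(1-m^{-10})\|X\|_F .
\]
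\end{proposition}

The gap does not depend on $r$. The proof, in Appendix~\ref{app:gap}, extracts an assignment from almost commuting operators. This idea comes from the study of entangled games \citep{KKMTV11}.

\subsection{Amplifying the gap with few words}

Call a family of linear maps $\Phi_0,\dots,\Phi_m$ on a Euclidean space \emph{admissible} if each has norm at most one and their average has norm at most $1-m^{-10}$. For a word $w\in\{0,\dots,m\}^L$, write $\Phi_w=\Phi_{w_L}\cdots\Phi_{w_1}$. We use the same notation for products of the $T_c$ and of the $Z_c$. For a list $W$ of words of equal length, with repetitions allowed, let
\[
\bias(W)=\sup\ \|\EE_{w\in W}\Phi_w\|,
\]
where the supremum is over all admissible families.

\begin{proposition}\label{prop:words}
Fix $\alpha\in(0,1/2)$. For large $m$ one can construct, in deterministic time polynomial in $m$, a list $W$ of words of a common length $L$ such that
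\[
\bias(W)\le|W|^{-1/2+\alpha}\qquad\text{and}\qquad\max(m,L)\le|W|^\alpha .
\]
\end{proposition}

This is a form of the operator amplification of \citet{JMRW22}, which builds on \citet{TS17}. Appendix~\ref{app:words} gives a short proof for the parameters needed here. From now on $W$ and $L$ are as in the proposition.

\subsection{A colored graph that requires high dimension}\label{sec:graph}

Define a directed graph whose nodes are the triples $(w,\ell,S)$ with $w\in W$, $0\le\ell\le L$, $S\subseteq[m]$ and $|S|\le2$. Repeated words count as different. Each edge $e$ has a color $c(e)\in\{0,\dots,m\}$, and there are three kinds of edges:
\begin{itemize}
\item a loop of color $0$ at every node;
\item an edge of color $i$ from $(w,\ell,S)$ to $(w,\ell,S\triangle\{i\})$, whenever both are nodes;
\item an edge of color $w_\ell$ from $(w,\ell-1,\emptyset)$ to $(w,\ell,\emptyset)$.
\end{itemize}
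An assignment $z$ gives the node $v=(w,\ell,S)$ the sign
\begin{equation}\label{eq:chi}
\chi_v=z_{w_1}\cdots z_{w_\ell}\prod_{i\in S}z_i ,
\end{equation}
and then $\chi_{v'}=z_{c(e)}\chi_v$ on every edge $e=(v,v')$.

\begin{definition}
A \emph{representation} in dimension $r$ consists of a vector $x_v\in\RR^r$ for each node, a unit vector $\bar x\in\RR^r$, and orthogonal matrices $Z_0=I,Z_1,\dots,Z_m$. Its \emph{defect} is
\begin{equation}\label{eq:defect}
\begin{split}
&\sum_{w}\|x_{w,0,\emptyset}-\bar x\|^2+\sum_{e=(v,v')}\|Z_{c(e)}x_v-x_{v'}\|^2\\
&\qquad+\sum_{w,\ell}\ \sum_{\text{clauses }(i,j,k)}\|x_{w,\ell,\{i\}}+x_{w,\ell,\{j\}}+x_{w,\ell,\{k\}}-x_{w,\ell,\emptyset}\|^2 .
\end{split}
\end{equation}
\end{definition}

A satisfying assignment gives a representation of defect zero in dimension one. For unsatisfiable formulas the dimension must be almost as large as the number of words.

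\begin{proposition}\label{prop:core}
Let $\eta=1/(12Lm^4)$. If the formula is unsatisfiable, every representation of defect at most $\eta^2|W|$ has dimension $r\ge|W|^{1-2\alpha}/16$.
\end{proposition}

\begin{proof}
For a vector $\xi_w$ that depends on $w$, write $\|\xi_w\|_W=(\EE_{w\in W}\|\xi_w\|^2)^{1/2}$. Any family made of one difference vector of \eqref{eq:defect} for each word has $\|\cdot\|_W$-norm at most $\eta$. Abbreviate $x_{w,\ell}=x_{w,\ell,\emptyset}$.

We first check that
\begin{equation}\label{eq:relations}
\|Rx_{w,\ell}\|_W\le4\eta\qquad\text{for all $R\in\Rcal$ and all $\ell$.}
\end{equation}
For $R=Z_i^2-I$, follow the two edges $\emptyset\to\{i\}\to\emptyset$. For $R=Z_iZ_j-Z_jZ_i$, compare the two paths of length two from $\emptyset$ to $\{i,j\}$. For a clause, use the three edges from $\emptyset$ to $\{i\}$, $\{j\}$ and $\{k\}$, together with the clause term. In each case at most four errors are added, and orthogonal maps preserve their norms.

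By \eqref{eq:Pi} and \eqref{eq:relations} we have $\|(I-\Pi)x_{w,\ell}\|_W\le4m^4\eta$. Hence
\[
\|Z_{w_\ell}x_{w,\ell-1}-x_{w,\ell}\|_W\le\eta,\qquad
\|T_{w_\ell}x_{w,\ell-1}-x_{w,\ell}\|_W\le5m^4\eta .
\]
All these maps have norm at most one, so the errors add along the word:
\[
\|Z_w\bar x-x_{w,L}\|_W\le(L+1)\eta,\qquad \|T_w\bar x-x_{w,L}\|_W\le(5Lm^4+1)\eta .
\]
Since $Z_w\bar x$ is a unit vector, $\|T_w\bar x\|_W\ge1-6Lm^4\eta=1/2$.

By Proposition~\ref{prop:gap}, the maps $\Phi_c(X)=T_cXT_c^\top$ are admissible for the Frobenius norm. Let $\Sigma=\EE_w\Phi_w(\bar x\bar x^\top)$. Then
\[
\tfrac14\le\|T_w\bar x\|_W^2=\tr\Sigma\le\sqrt r\,\|\Sigma\|_F\le\sqrt r\,|W|^{-1/2+\alpha},
\]
which proves the proposition.
\end{proof}

\subsection{The partial matrix}\label{sec:matrix}

We now construct the matrix of Theorem~\ref{th:psd}, taking $\alpha=\eps/63$. We name its indices by vector symbols and write its entries as inner products. There are indices $x_v,y_v$ for each node, indices $p_e,q_e$ for each edge, and one index $h$ for each choice of $w$, $\ell$ and a clause. The following entries are revealed, together with their transposes.

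\begin{enumerate}
\item \textbf{Diagonal.} The squared norms are $1$ for $x_v$ and $y_v$, $2$ for $p_e$ and $q_e$, and $4$ for $h$.
\item \textbf{Dense blocks.} For all nodes $v,v'$, all edges $e,e'$ of the same color, and all words $w,w'$,
\[
\langle x_v,y_{v'}\rangle=0,\qquad\langle p_e,q_{e'}\rangle=0,\qquad\langle x_{w,0,\emptyset},x_{w',0,\emptyset}\rangle=1 .
\]
\item \textbf{Edges.} For each $e=(v,v')$,
\[
\langle p_e,x_v\rangle=\langle p_e,y_{v'}\rangle=\langle q_e,x_v\rangle=1,\qquad\langle q_e,y_{v'}\rangle=-1 .
\]
\item \textbf{Clauses.} Fix $w$, $\ell$ and a clause $(i,j,k)$, and name nodes by their third component. Let $e_1=(\emptyset,\{i\})$ and $e_2=(\{i,j\},\{j\})$, both of color $i$. Let $e_3$ and $e_4$ be the loops at $\emptyset$ and $\{k\}$. Then
\[
\langle h,p_{e_1}\rangle=\langle h,p_{e_3}\rangle=\langle h,q_{e_4}\rangle=2,\qquad
\langle h,q_{e_2}\rangle=-2,\qquad
\langle x_{\{i,j\}},x_{\{k\}}\rangle=-1 .
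\]
\end{enumerate}

There are at most five times as many edges as nodes, and fewer indices $h$ than nodes. The indices $x_v$ therefore make up at least a fraction $1/13$ of all indices, and so do the $y_v$. In particular at least $2n^2/169\ge n^2/85$ entries are revealed. Each word owns the same number $B=O(Lm^2)$ of indices, and $n=B|W|$.

We call the following combinations \emph{residuals}:
\begin{equation}\label{eq:residuals}
\begin{gathered}
p_e-x_v-y_{v'},\qquad q_e-x_v+y_{v'},\\
h-p_{e_1}+q_{e_2},\qquad h-p_{e_3}-q_{e_4},\qquad x_{\{i,j\}}+x_{\{k\}} .
\end{gathered}
\end{equation}
In each residual all the pairwise inner products are revealed, and the squared norm computed from the revealed values is zero. Forcing linear relations by small revealed blocks is a familiar device \citep[see, e.g.,][]{HMRW14}. What matters here is how these relations combine with the dense blocks. In an exact PSD completion, $\langle p_e,q_{e'}\rangle=0$ says that the vectors $x_v$ at the tails of the edges of one color have the same Gram matrix as the vectors $y_{v'}$ at their heads. A single orthogonal map then sends the former to the latter, at a cost of only two indices per edge.

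\begin{proof}[Proof of Theorem~\ref{th:psd}(i)]
Let $z$ satisfy the formula. With $\chi$ as in \eqref{eq:chi}, set
\[
x_v=(\chi_v,0),\quad y_v=(0,\chi_v),\quad p_e=\chi_v\,(1,z_{c(e)}),\quad q_e=\chi_v\,(1,-z_{c(e)})
\]
for every node $v$ and every edge $e=(v,v')$. The entries in items 1--3 that involve these vectors are correct.

A satisfied clause has $z_iz_j=-z_k$ and $z_i+z_j=1-z_k$. Writing $\chi=\chi_{w,\ell,\emptyset}$, we get
\[
p_{e_1}-q_{e_2}=\chi\,(1-z_iz_j,\ z_i+z_j)=\chi\,(1+z_k,\ 1-z_k)=p_{e_3}+q_{e_4}.
\]
Let $h$ be this common vector. Since $p_{e_1}\perp q_{e_2}$ and $p_{e_3}\perp q_{e_4}$, the remaining entries are correct.

All the vectors are integral and have squared norm at most $4$. The sum of their outer products is a $2\times2$ matrix of trace at most $4n$. It dominates $(n/13)I$, because of the vectors $x_v$ and $y_v$. Its eigenvalues are the nonzero eigenvalues of the Gram matrix.
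\end{proof}

For part (ii), Appendix~\ref{app:psd} turns any matrix with small $\Ecal_A$ into a representation of small defect, whose dimension is the rank of the matrix.

\section{Conclusions}

We have determined the worst-case cost of adding a rank constraint to trace norm regularization. A minimizer of rank two does not help a polynomial-time algorithm to find a good solution of any rank $n^\beta$ with $\beta<1$. Up to factors $n^\eps$, the best possible guarantee is the one obtained by solving the convex problem and rounding. The same argument gives optimal exponents for PSD completion, for graph realization and for rank reduction in semidefinite programming.

The proofs use the norm in an essential way. They do not cover the rank constraint alone, or algorithms that may exceed the optimal objective by a constant factor. Whether a constant rank can be separated from a polynomial rank in those two settings is a natural next question. It would also be interesting to know whether $n^{1-\eps}$ can be replaced by a constant fraction of $n$.

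\appendix

\section{Matrix inequalities}\label{app:facts}

We use three standard facts about the trace norm. First, $\|XY\|_*\le\|X\|_F\|Y\|_F$. Second, the trace norm does not increase when we pass to a submatrix or to the symmetric part. Third, call a set of positions a \emph{matching} if no two of them share a row or a column. Then the sum of $|X_{ab}|$ over a matching is at most $\|X\|_*$.

We also use the inequality of \citet{PS70}: for PSD matrices $S$ and $T$,
\[
\|S^{1/2}-T^{1/2}\|_F^2\le\|S-T\|_* .
\]

\begin{lemma}\label{lem:procrustes}
For any $X,Y\in\RR^{r\times N}$ there is an orthogonal $r\times r$ matrix $O$ such that
\[
\|OX-Y\|_F^2\le\|X^\top X-Y^\top Y\|_* .
\]
\end{lemma}

\begin{proof}
Let $S=X^\top X$ and $T=Y^\top Y$. The minimum of the left side over $O$ is $\tr S+\tr T-2\|XY^\top\|_*$. The polar decomposition gives matrices $V,V'$ of norm at most one with $S^{1/2}=V^\top X$ and $T^{1/2}=Y^\top V'$. Hence $\tr(S^{1/2}T^{1/2})\le\|XY^\top\|_*$. The minimum is therefore at most $\|S^{1/2}-T^{1/2}\|_F^2\le\|S-T\|_*$.
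\end{proof}

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

Suppose that the inequality fails for some $X$ with $\|X\|_F=1$. Let $Y=\Pi X\Pi$ and $Y_c=Z_cYZ_c^\top$, and let $\bar Y$ be the average of $Y_0,\dots,Y_m$. Then
\[
1-m^{-10}<\|\bar Y\|_F\le\|Y\|_F\le1 .
\]
All the $Y_c$ have the same norm, so
\[
\sum_{c=0}^m\|Y_c-\bar Y\|_F^2=(m+1)\big(\|Y\|_F^2-\|\bar Y\|_F^2\big)\le2(m+1)m^{-10}.
\]
Since $Y_0=Y$, it follows that
\[
\|Z_cY-YZ_c\|_F^2=\|Y_c-Y_0\|_F^2\le4(m+1)m^{-10}\le m^{-8}.
\]

If $V$ is a product of at most $m$ of the matrices $Z_i$, telescoping gives $\|VY-YV\|_F\le m^{-3}$. Each $R\in\Rcal$ has $\|R\|\le4$, and $\|RY\|_F\le m^{-3}$ by \eqref{eq:Pi}. Therefore
\begin{equation}\label{eq:RVY}
\|RVY\|_F\le\|RYV\|_F+4\|VY-YV\|_F\le5m^{-3}.
\end{equation}

For $S\subseteq[m]$, let $Z_S$ be the product of the $Z_i$, $i\in S$, in increasing order, and let $f(S)=Z_SY$. The product $Z_iZ_S$ is turned into $Z_{S\triangle\{i\}}$ by at most $m-1$ exchanges of adjacent factors and at most one cancellation of $Z_i^2$. Each step changes the product by $\pm V'RV$, where $V'$ is orthogonal, $R\in\Rcal$, and $V$ has at most $m$ factors. By \eqref{eq:RVY},
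\[
\|Z_if(S)-f(S\triangle\{i\})\|_F\le5m^{-2}.
\]
Using \eqref{eq:RVY} once more, we get for every clause and every $S$
\begin{equation}\label{eq:fclause}
\|f(S\triangle\{i\})+f(S\triangle\{j\})+f(S\triangle\{k\})-f(S)\|_F\le20m^{-2}.
\end{equation}

For $z\in\{\pm1\}^m$, let $\hat f(z)=2^{-m}\sum_Sf(S)\prod_{i\in S}z_i$. Replacing $f(S)$ by $f(S\triangle\{i\})$ multiplies $\hat f(z)$ by $z_i$. Parseval's identity and \eqref{eq:fclause} give, for every clause,
\[
\sum_z(z_i+z_j+z_k-1)^2\,\|\hat f(z)\|_F^2\le400m^{-4}.
\]
Every $z$ violates some clause, and the corresponding square is then at least $4$. Moreover $\sum_z\|\hat f(z)\|_F^2=\|Y\|_F^2$. Summing over the at most $m$ clauses yields $\|Y\|_F^2\le100m^{-3}$. For $m\ge15$ this contradicts $\|Y\|_F>1-m^{-10}$. \qed

\section{Proof of Proposition~\ref{prop:words}}\label{app:words}

We use two explicit constructions.
\begin{itemize}
\item For every integer $q$ there is an explicit $8$-regular multigraph on $q^2$ vertices whose nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8$ \citep[the Margulis--Gabber--Galil graph; see][Section~8]{HLW06}. Taking even powers, we get for every $\mu\in(0,1)$ a multigraph on the same vertices whose nontrivial normalized eigenvalues have absolute value at most $\mu$, and whose degree is a power of four bounded by $(2/\mu)^{O(1)}$.
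\item For integers $k,l\ge1$ one can construct, in time polynomial in $k$ and $2^l$, a list of $4^l$ vectors in $\mathbb F_2^k$ on which every nontrivial character has average at most $k/2^l$ in absolute value \citep{AGHP92}.
\end{itemize}

\paragraph{First stage.} We use derandomized squaring \citep{RV05}. Take a list of $Q$ words with bias at most $b$, where $Q$ is a power of four. Place a graph with parameter $\mu$ on this list, and form a new list by concatenating the endpoints of each directed edge.

The normalized adjacency matrix can be written as $(1-\mu)\mathbf 1\mathbf 1^\top/Q+\mu C$ with $\|C\|\le1$. For unit vectors $\xi,\zeta$,
\[
\Big|\frac1Q\sum_{u,v}C_{uv}\langle\Phi_v^\top\zeta,\Phi_u\xi\rangle\Big|\le\|C\|\le1 .
\]
The new list therefore has bias at most $b'=(1-\mu)b^2+\mu$. Its size is again a power of four.

Start from the $m+1$ words of length one, with $b=1-m^{-10}$. While $b\ge1/4$, use $\mu=1/10$, which gives $1-b'\ge\frac98(1-b)$. After $O(\log m)$ steps the bias is at most $1/4$. Continue from $b=1/4$ with $\mu=b^2$, replacing $b$ by $2b^2$, until $b\le1/m$. This takes $O(\log\log m)$ further steps, and the product of the degrees used in them is $m^{O(1)}$.

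We obtain a list $W_0$ of $2^a$ words of length $L_0$, with
\[
\bias(W_0)\le1/m,\qquad 2^a\le m^{C_0},\qquad L_0\le m^{C_0},
\]
where $C_0\ge1$ is an absolute constant.

\paragraph{Second stage.} Let $s=\lceil1/\alpha\rceil$ and $K=\lceil(1+C_0s)/\alpha\rceil$. Index $W_0$ by $\mathbb F_2^a$. Let $V=(\mathbb F_2^a)^s$, and let $\sigma$ shift its $s$ blocks cyclically to the left. Let $D$ be a list of vectors of $V$ on which all nontrivial characters have average at most $1/m$ in absolute value, with $m^2\le|D|\le4(asm)^2$.

For each $v_1\in V$ and $d_1,\dots,d_{K-1}\in D$, put $v_{j+1}=\sigma v_j+d_j$. Concatenate the words of $W_0$ indexed by the first blocks of $v_K,\dots,v_1$. These concatenations form the list $W$.

Fix an admissible family acting on a space $H$. Let $\Psi(v)$ be the operator of the word indexed by the first block of $v$. We must bound the norm of $\EE\,\Psi(v_1)\cdots\Psi(v_K)$.

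Consider the space of functions $V\to H$ with the mean square norm. Let $\Psi$ act on it pointwise, let $P_0$ be the projection onto constant functions, and let
\[
(Pf)(v)=\EE_{d\in D}f(\sigma v+d),\qquad P_1=P-P_0 .
\]
Then $\|\Psi\|\le1$. Also $\|P_1\|\le1/m$, because $P$ is a convolution followed by a permutation. Identifying constant functions with $H$, we have for every $l\le K$
\begin{equation}\label{eq:compositions}
\EE\,\Psi(v_1)\cdots\Psi(v_l)=P_0\Psi(P\Psi)^{l-1}P_0=\sum_{l_1+\dots+l_j=l}F_{l_1}\cdots F_{l_j},
\end{equation}
where $F_l=P_0\Psi(P_1\Psi)^{l-1}P_0$ and the sum is over the $2^{l-1}$ compositions of $l$. We have $\|F_1\|\le1/m$ by the first stage, and $\|F_l\|\le m^{-(l-1)}$ for all $l$.

Condition on $d_1,\dots,d_{K-1}$. For $j\le s$, the first block of $v_j$ is the $j$th block of $v_1$ plus a constant. These $s$ blocks are thus independent and uniform. So for $l\le s$ the left side of \eqref{eq:compositions} equals $F_1^l$, and induction on $l$ gives $F_l=0$ for $2\le l\le s$. It follows that $\|F_l\|\le m^{-l(1-1/s)}$ for every $l\ge1$. For large $m$ we conclude that
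\[
\bias(W)\le2^Km^{-K(1-1/s)}\le m^{1-K(1-\alpha)} .
\]

Finally $|W|=2^{as}|D|^{K-1}$, so for large $m$
\[
m^{2(K-1)}\le|W|\le m^{C_0s+2K}.
\]
Since $\alpha K\ge1+C_0s$, we have $K(1-\alpha)-1\ge(\frac12-\alpha)(C_0s+2K)$, which gives the required bias. We also have $|W|^\alpha\ge m^{C_0+1}$, which is at least $m$ and at least $L=KL_0$. \qed

\section{Proof of Theorem~\ref{th:psd}(ii)}\label{app:psd}

Let $0<\theta\le1/(8B)$, and put $\rho=\sqrt{B\theta}$. Let $M$ have rank $r$ and satisfy $\Ecal_A(M)\le\theta^2n$. We construct a representation in dimension $r$ with defect $O(m\rho n)$.

\paragraph{From $M$ to vectors.} Use the singular value decomposition to write $M=UV^\top$ with $U,V\in\RR^{n\times r}$ and $\|U\|_F^2=\|V\|_F^2=\|M\|_*$. Then
\[
\|U-V\|_F^2=2(\|M\|_*-\tr M)\le\theta^2n .
\]
The diagonal is revealed, so $\tr M\le4n+\theta n$ by the Cauchy--Schwarz inequality. Hence $\|U\|_F^2\le6n$. The Gram matrix $G=UU^\top$ therefore satisfies
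\[
\|G-M\|_*\le\|U\|_F\|U-V\|_F\le3\theta n .
\]
On a fully revealed submatrix, the trace norm of $M-A$ is at most $\sqrt n$ times its Frobenius norm, and so at most $\theta n$. Likewise the sum of $|M_{ab}-A_{ab}|$ over a revealed matching is at most $\theta n$. The facts in Appendix~\ref{app:facts} now give:
\begin{enumerate}
\item[(a)] on every fully revealed submatrix, $G-A$ has trace norm at most $4\theta n$;
\item[(b)] on every revealed matching, the sum of $|G_{ab}-A_{ab}|$ is at most $4\theta n$.
\end{enumerate}
From now on $x_v,y_v,p_e,q_e,h$ denote the corresponding rows of $U$, viewed as vectors in $\RR^r$.

\paragraph{Residuals.} The squared norm of a residual \eqref{eq:residuals} is a signed sum of at most nine revealed entries of $G-A$. The residuals split into at most $3B$ families, each containing one residual per word. Different words own disjoint sets of indices, so the entries used by one family form at most nine matchings. By (b),
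\begin{equation}\label{eq:ressum}
\sum_{\text{residuals }\xi}\|\xi\|^2\le108B\theta n=O(\rho^2n).
\end{equation}

\paragraph{Orthogonal maps.} Fix a color $c$. Let $X,Y,P,Q$ be the matrices with columns $x_v,y_{v'},p_e,q_e$ respectively, where $e=(v,v')$ ranges over the edges of color $c$. We have $\|P\|_F,\|Q\|_F\le\sqrt{6n}$. By (a), $\|P^\top Q\|_*\le4\theta n$. By \eqref{eq:ressum}, both $X+Y-P$ and $X-Y-Q$ have Frobenius norm $O(\rho\sqrt n)$. Since $\theta\le\rho\le1$, expanding the product gives
\[
\|(X+Y)^\top(X-Y)\|_*=O(\rho n).
\]
The symmetric part of this matrix is $X^\top X-Y^\top Y$. Lemma~\ref{lem:procrustes} provides an orthogonal matrix $O_c$ with
\begin{equation}\label{eq:Oc}
\sum_{e=(v,v')\text{ of color }c}\|O_cx_v-y_{v'}\|^2=O(\rho n).
\end{equation}
Set $Z_c=O_0^\top O_c$, so that $Z_0=I$.

\paragraph{The edge terms.} For an edge $(v,v')$ of color $c$,
\[
\|Z_cx_v-x_{v'}\|\le\|O_cx_v-y_{v'}\|+\|O_0x_{v'}-y_{v'}\| .
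\]
The last term is the error in \eqref{eq:Oc} of the loop at $v'$. There are $m+1$ colors, and each node is the head of at most $m+2$ edges. The second sum in \eqref{eq:defect} is therefore $O(m\rho n)$.

\paragraph{The clause terms.} Fix $w$, $\ell$ and a clause $(i,j,k)$. We have the identity
\begin{align*}
y_{\{i\}}+y_{\{j\}}+y_{\{k\}}-y_\emptyset
={}&\big[(x_\emptyset+y_{\{i\}})-(x_{\{i,j\}}-y_{\{j\}})\big]\\
&-\big[(x_\emptyset+y_\emptyset)+(x_{\{k\}}-y_{\{k\}})\big]+(x_{\{i,j\}}+x_{\{k\}}).
\end{align*}
Each square bracket differs from $h$ by a signed sum of three residuals, and the last term is a residual. Consequently
\[
O_0\big(x_{\{i\}}+x_{\{j\}}+x_{\{k\}}-x_\emptyset\big)
\]
is a signed sum of seven residuals and four loop errors. Each of these is used by at most $m$ clauses. By \eqref{eq:ressum} and \eqref{eq:Oc}, the third sum in \eqref{eq:defect} is $O(m\rho n)$.

\paragraph{The initial terms.} Let $\xi=\EE_wx_{w,0,\emptyset}$. Applying (a) to the revealed block of ones gives
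\[
\sum_w\|x_{w,0,\emptyset}\|^2\le|W|+4\theta n,\qquad\big|\|\xi\|^2-1\big|\le4\theta B\le\tfrac12 .
\]
Hence $\sum_w\|x_{w,0,\emptyset}-\xi\|^2\le8\theta n$. The unit vector $\bar x=\xi/\|\xi\|$ is within $4\theta B$ of $\xi$. The first sum in \eqref{eq:defect} is thus $O(\theta n)$.

\paragraph{Conclusion.} The total defect is at most $C_1m\rho n=C_1mB^{3/2}\theta^{1/2}|W|$, for an absolute constant $C_1\ge1$. Choose
\[
\theta=\frac{\eta^4}{C_1^2m^2B^3}=\Omega(L^{-7}m^{-24})=\Omega(|W|^{-31\alpha}).
\]
Then $\theta\le1/(8B)$, and the defect is at most $\eta^2|W|$. Since $|W|\le n$, we also have $\theta^2n\ge n^{1-63\alpha}=n^{1-\eps}$ for large $m$.

Suppose now that the formula is unsatisfiable and $\Ecal_A(M)\le n^{1-\eps}$. Proposition~\ref{prop:core} applies. As $n=O(|W|^{1+3\alpha})$, it gives
\[
r\ge|W|^{1-2\alpha}/16=\Omega(n^{1-5\alpha}),
\]
which exceeds $n^{1-\eps}$ for large $m$. \qed

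\section{Proof of Theorem~\ref{th:cut}}\label{app:cut}

Take $\alpha=\eps/16$ and the graph of Section~\ref{sec:graph}. Its edge set $E$ has size $O(Lm^2|W|)=O(|W|^{1+3\alpha})$.

\paragraph{A sum of squares.} Introduce a unit vector $x_v$ for each node. For each ordered pair of edges $e=(a,b)$ and $e'=(a',b')$ of the same nonzero color, introduce two more unit vectors $g^\pm_{ee'}$, and write
\[
s^\pm_{ee'}=x_a+x_{a'}\pm(x_b-x_{b'}).
\]
Fix a word $w_0$ and put $\bar x=x_{w_0,0,\emptyset}$. Let $u$ denote the family of all these unit vectors. Define $\phi(u)$ as the sum of
\[
\sum_{e,e',\pm}\|s^\pm_{ee'}-2g^\pm_{ee'}\|^2
\]
and of all the terms of \eqref{eq:defect} other than those of edges of nonzero color. None of these terms involves $Z_1,\dots,Z_m$.

Thus $\phi(u)=\sum_{a,b}C_{ab}\langle u_a,u_b\rangle$ for an explicit PSD integer matrix $C$. Its size $n_0$ lies between $|W|^2$ and $O(|E|^2)$, and $\sum_{a,b}|C_{ab}|=O(|E|^2)$.

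If the formula is satisfiable, take $x_v=\chi_v\in\{\pm1\}$. For two edges of color $c$ we get
\[
s^\pm_{ee'}=(\chi_a+\chi_{a'})\pm z_c(\chi_a-\chi_{a'})\in\{\pm2\}.
\]
Choosing $g^\pm_{ee'}=s^\pm_{ee'}/2$ gives $\phi=0$ in dimension one.

\paragraph{Unsatisfiable formulas.} Let $u$ be a family of unit vectors in $\RR^r$ with $\phi(u)\le\theta^2|W|$, where $\theta\le1$. For each pair $e,e'$, the parallelogram law gives
\[
\|s^+\|^2+\|s^-\|^2-8=4\big(\langle x_a,x_{a'}\rangle-\langle x_b,x_{b'}\rangle\big).
\]
Since $\|s^\pm\|\le4$ and $\|2g^\pm\|=2$, we have $\big|\|s^\pm\|^2-4\big|\le6\|s^\pm-2g^\pm\|$.

For a color $c\ne0$, let the columns of $X$ and $Y$ be the vectors at the tails and at the heads of its edges. The last two relations give $\|X^\top X-Y^\top Y\|_F^2\le\frac92\phi(u)$. Hence
\[
\|X^\top X-Y^\top Y\|_*\le\sqrt{\tfrac92|E|\,\phi(u)}=O(\sqrt L\,m\,\theta\,|W|).
\]
Choose $Z_c$ by Lemma~\ref{lem:procrustes}. The other terms of the defect are part of $\phi$, so we obtain a representation of defect $O(\sqrt L\,m^2\theta|W|)$. This is at most $\eta^2|W|$ for a suitable $\theta=\Omega(L^{-5/2}m^{-10})$. Proposition~\ref{prop:core} shows that, for an unsatisfiable formula,
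\begin{equation}\label{eq:philower}
r<|W|^{1-2\alpha}/16\quad\Longrightarrow\quad\phi(u)=\Omega(|W|^{1-25\alpha}).
\end{equation}

\paragraph{Nonnegative weights.} Let $C'$ be obtained from the matrix $(|C_{ab}|)$ by adding $2\sum_b|C_{ab}|$ to its $a$th diagonal entry. Then $C'-C$ is diagonally dominant, hence PSD, and both $C'+C$ and $C'-C$ are entrywise nonnegative. Define
\[
\Gamma=\begin{pmatrix}C'+C&C'-C\\C'-C&C'+C\end{pmatrix},\qquad n=2n_0,\qquad
\omega=\tfrac14\sum_{a,b}\Gamma_{ab}=O(|W|^{2+6\alpha}).
\]
The diagonal weights do not affect \eqref{eq:mc}. Let $\phi'$ be the quadratic form of $C'$. On a family $(u,u')$ of unit vectors, the objective in \eqref{eq:mc} equals
\[
\omega-\tfrac14\big(\phi'(u+u')+\phi(u-u')\big).
\]
Since $\phi'\ge\phi$ and $\phi(u+u')+\phi(u-u')=2\phi(u)+2\phi(u')$, this is at most $\omega-\phi(u)/2$. In particular $\MC_n(\Gamma)\le\omega$.

If the formula is satisfiable, the signs $u$ found above and $u'=-u$ attain $\omega$. So $\MC_1(\Gamma)=\MC_n(\Gamma)=\omega$.

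Suppose it is unsatisfiable. We have $|W|^2\le n=O(|W|^{2+6\alpha})$, so $|W|^{1-2\alpha}/16>n^{1/2-3\alpha}$ for large $m$. For every $r\le n^{1/2-\eps}$, \eqref{eq:philower} then gives
\[
1-\MC_r(\Gamma)/\omega=\Omega(|W|^{-1-31\alpha}),
\]
which is at least $n^{-1/2-16\alpha}=n^{-1/2-\eps}$ for large $m$. \qed

\end{document}
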